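# ON POINT RELAXATION WITH VARIABLE FACTORS IN SPARSE MATRIX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relaxation step corrects one unknown of a symmetric positive definite system $Au=f$ by a multiple of its own residual. We study what such steps alone can achieve, in exact arithmetic, when the relaxation factors are prescribed real numbers which vary from step to step and may leave the interval $[0,2]$. For uniformly elliptic difference equations on a cube in two or more dimensions, with no smoothness of the coefficients, a fixed number of forward and backward SOR sweeps in the natural ordering halves the error, however fine the mesh. For every five-point matrix with non-zero couplings on an $n\times n$ grid, $O(\log n)$ such sweeps give the exact solution. For every diagonally dominant matrix of order $N$ with a bounded number of non-zero elements per row, $N(\log N)^{O(1)}$ steps in a suitable order halve the error, whatever the graph and the condition number.

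## CONTENTS

1. Introduction
2. Relaxation for the classical Dirichlet problem
3. Products of relaxation steps
4. Sweeps in the natural ordering
5. A uniformly elliptic problem
6. Finite termination for five-point matrices
7. On diagonally dominant matrices

References

## 1. INTRODUCTION

Let $A=[a_{ij}]$ be a sparse, real, symmetric positive definite matrix of order $N$. The simplest way of improving an approximate solution of $Au=f$ is a *relaxation step*,

$$u_i:=u_i-\omega\,(Au-f)_i/a_{ii}.$$

It uses one row of $A$, changes one number, and needs no working vector besides $u$. A *sweep* makes one step at each index, in increasing or in decreasing order. Write $A=D+L+U$ for the splitting into diagonal and triangular parts, and collect the factors in a diagonal matrix $\Omega$. The two kinds of sweep are then

$$u:=u-(D+\Omega L)^{-1}\Omega(Au-f),\qquad u:=u-(D+\Omega U)^{-1}\Omega(Au-f). \tag{1}$$

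On their own, sweeps are regarded as slow. Axelsson [1] uses them as a preconditioner inside a conjugate gradient or Chebyshev process. For an elliptic problem with smooth coefficients and mesh width $h$, he obtains $O(h^{-1/2})$ iterations per digit. His report contains two further kinds of freedom: the parameters may change from one iteration to the next, and the scalar factor may be replaced by a diagonal matrix. We ask what happens when both are used in full, so that each sweep has its own real diagonal matrix $\Omega$, zero entries included. It will be shown that the outer acceleration then becomes unnecessary and the power of $h$ disappears.

Errors $e=u-A^{-1}f$ are measured by $\|e\|=(Ae,e)^{1/2}$. A list of steps *halves the error* if it reduces $\|e\|$ by at least a factor 2 for every $f$ and every starting vector. All lists below are independent of $f$ and of the starting vector.

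By a *grid matrix* we mean a symmetric positive definite matrix indexed by $\{1,\dots,n\}^d$, $n\ge2$, in the natural (lexicographic) ordering, whose off-diagonal elements are non-zero exactly for nearest neighbours. The Dirichlet difference Laplacian, with elements $2d$ and $-1$, is denoted by $A_0$. Logarithms are to base 2.

**Theorem 1.** *Let $d\ge2$. Let $A$ be a grid matrix with $\gamma^{-1}A_0\le A\le\gamma A_0$ and with $|a_{ij}|\ge\gamma^{-1}$ for neighbours $i,j$. There is a list of at most $C(d,\gamma)$ sweeps (1), with all factors at most $C(d,\gamma)$ in modulus, which halves the error.*

**Theorem 2.** *For $d=2$ and every grid matrix, there is a list of at most $C\log n$ sweeps (1) which turns every starting vector into $A^{-1}f$. The constant $C$ is absolute.*

For the third result no mesh is needed, but we choose the order of the steps.

**Theorem 3.** *Let $A$ have order $N\ge2$ and at most $\Delta$ non-zero elements per row. Suppose that $A\le K\le\chi A$ for a symmetric diagonally dominant matrix $K$ which vanishes wherever $A$ does. There is a list of at most*

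$$C\chi N(\Delta\log N)^C$$

*relaxation steps with real factors which halves the error, $C$ being absolute.*

*Moreover, let $W$ bound the spectral condition number $\kappa(A)$ and all quotients $(a_{ii}a_{jj})^{1/2}/|a_{ij}|$ with $a_{ij}\neq0$. For $0<\eta\le1$ the factors can be confined to $[0,2+\eta]$, if the number of steps is multiplied by $C\eta^{-1}\log(\chi NW)$.*

For a diagonally dominant $A$ we take $K=A$, $\chi=1$. The first assertion then also covers Stieltjes matrices, since relaxation is invariant under diagonal scaling.

The proofs use the residuals at some points as a memory, and use relaxation steps to run a fast solver in that memory. Thus the theorems show that relaxation attains the order of work of the fast solvers, and they do not improve on those solvers. The counts exclude the computation of the factors, which in Theorem 2 requires a nested dissection factorization. The constants are large, the error may grow in the middle of a list, and rounding errors are not considered.

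## 2. RELAXATION FOR THE CLASSICAL DIRICHLET PROBLEM

Consider the usual $(2d+1)$-point approximation of

$$-\sum_{\nu=1}^d\frac{\partial}{\partial x_\nu}\Big(a_\nu(x)\frac{\partial u}{\partial x_\nu}\Big)=f$$

on the unit cube, with Dirichlet data and $h=1/(n+1)$. After multiplication by $h^2$ it gives a grid matrix. Theorem 1 applies whenever $\gamma^{-1}\le a_\nu\le\gamma$. Theorem 3, and in the plane Theorem 2, apply whenever $a_\nu>0$.

The Gauss–Seidel method takes $O(h^{-2})$ sweeps per digit, and Young's optimal constant factor [2] gives $O(h^{-1})$. Sheldon [3] combined forward and backward sweeps with polynomial acceleration. For that combination the estimates in [1] give $O(h^{-1/2})$ iterations for smooth coefficients, and $O(h^{-3/4})$ for coefficients which jump across straight lines. The alternating direction method [4] reaches $O(\log h^{-1})$, but its theory requires commuting operators [5]. Theorem 2 gives this count for arbitrary positive coefficients.

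Factors depending on the mesh point were proposed by Brazier [6], among others. The analysis of such a method by Kuo, Levy and Musicus [7] again gives $O(h^{-1})$ sweeps. For general matrices, Lee and Sidford [8] accelerate single steps by means of an auxiliary vector, and need $O(N\kappa(A)^{1/2})$ steps per digit.

Optimal or nearly optimal orders are known for methods with more structure. These include multilevel preconditioning [9], substitution with nested dissection factors [10], and the solvers for diagonally dominant matrices which began with Spielman and Teng [11]. Among the latter, that of Kelner et al. [12] is closest to relaxation, but each of its steps changes a flow around a whole cycle of the graph.

Two elementary observations show that our factors must be allowed to leave $[0,2]$. If they do not, $\|e\|$ never increases. Let $|\cdot|$ be the Euclidean norm.

In the setting of Theorem 1, start from the lowest eigenvector $e^0$ of $A_0$, with $|e^0|=1$ and $\|e^0\|=O(h)$. Stop a sweep after any complete grid plane. The change made so far in that sweep has norm at most $2\|e^0\|$ and vanishes on the next plane. Its sum of squares over the last plane is therefore $O(h^2)$, and the whole sweep changes $e$ by $O(h^{1/2})$ in the Euclidean norm. A bounded number of halvings of $\|e\|$ would give $|e|\le\frac12$. Hence halving takes at least $ch^{-1/2}$ sweeps.

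For $A=\operatorname{tridiag}(-1,2,-1)$, a step with $0\le\omega\le2$ replaces two consecutive differences of $e$ by convex combinations of them. Starting from $e_i=\sin(\pi i/(N+1))$, all differences remain $O(1/N)$, so each step changes $|e|^2$ by $O(1/N)$. Halving the error takes at least $cN^2$ steps, in any order. Thus $2+\eta$ cannot be replaced by 2 in Theorem 3.

## 3. PRODUCTS OF RELAXATION STEPS

Put $\langle u,v\rangle=(Au,v)$. Orthogonality and adjoints refer to this inner product unless otherwise stated. Let $b_i$ be the $i$th coordinate vector, scaled so that $\|b_i\|=1$, and put $c_{ij}=\langle b_i,b_j\rangle$. Two distinct points $i,j$ are *adjacent* if $c_{ij}\ne0$. This defines the graph of $A$.

Let $V_S$ be the span of the $b_i$, $i\in S$, and let $u\otimes w$ be the operator $e\mapsto\langle e,w\rangle u$. A step multiplies the error by

$$I-\omega\,b_i\otimes b_i .$$

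This operator is self-adjoint, so reversing a list gives the adjoint of its product. If $\omega\ne1$, its inverse is the step with factor $\omega/(\omega-1)$.

**Lemma 1.** *If $S$ is connected and $u,w\in V_S$, then $I+u\otimes w$ is a product of at most $C|S|$ steps at points of $S$. If the eigenvalues and the moduli of the non-zero elements of $[c_{ij}]_{i,j\in S}$ are at least $1/W$, the factors satisfy*

$$|\omega|\le CW^2|S|^{1/2}(1+\|u\|\,\|w\|).$$

*Proof.* Consider first two adjacent points $i,j$. Take an orthonormal basis $b_i,q$ of their plane, with $b_j=cb_i+\sigma q$. Here $c^2+\sigma^2=1$, $|c|\ge 1/W$ and $\sigma^2\ge1/W$. Steps at $i$ and $j$ leave the orthogonal complement of the plane fixed. In the plane they are the matrices

$$E(\lambda)=\begin{bmatrix}\lambda&0\\0&1\end{bmatrix},\qquad G(\mu)=I+(\mu-1)\begin{bmatrix}c^2&c\sigma\\c\sigma&\sigma^2\end{bmatrix},$$

with arbitrary $\lambda,\mu$. For $\lambda=-2(1+\sigma^2)/(1+2c^2)$, the product $Y=G(2)E(\lambda)G(3)$ has

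$$Y_{21}=0,\qquad Y_{12}=\frac{-5c\sigma}{1+2c^2},\qquad Y_{22}=\frac{3(1+\sigma^2)}{1+2c^2}.$$

Consequently

$$YE(\rho)Y^{-1}E(1/\rho)=\begin{bmatrix}1&(1-\rho)Y_{12}/Y_{22}\\0&1\end{bmatrix}.$$

Every real number is the sum of two numbers of modulus at least 1. Thus two such products, with $|\rho|\ge1$, give any shear $I+t\,b_i\otimes q$. This takes 16 steps, with factors $O(1+|t|/|c\sigma|)$. Reversal gives the transposed shears. Three shears, with parameters at most $2/|\sigma|$ in modulus, give the plane rotation which takes $b_j$ to $b_i$.

Next take a spanning tree of $S$ with root $r$, and let $v=\sum v_ib_i\in V_S$. Let $v^p$ be the part of this sum belonging to the subtree with root $p$. Put $\pi_p=I-b_p\otimes b_p$ and

$$U_p=I+b_p\otimes\pi_pv^p=\prod_{l\text{ child of }p}(I+b_p\otimes\pi_pv^l).$$

The equality holds because $\pi_pb_p=0$. For a leaf, $U_p=I$. If $g$ is the plane rotation taking $b_l$ to $b_p$, then

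$$gU_lg^{-1}=I+b_p\otimes g\pi_lv^l .$$

The vector $\pi_pv^l-g\pi_lv^l$ lies in the plane of $b_p,b_l$ and is orthogonal to $b_p$. One more shear therefore turns $gU_lg^{-1}$ into $I+b_p\otimes\pi_pv^l$. Its parameter has modulus at most

$$2\|v^l\|\le2\sum|v_i|\le2(|S|W)^{1/2}\|v\|.$$

By induction, $U_r$ costs a bounded number of steps per edge of the tree. We have thus obtained $I+b_r\otimes v$, and its adjoint, for every $v\in V_S$ orthogonal to $b_r$.

Finally, choose an orthonormal basis of the span of $b_r,u,w$ which begins with $b_r$. It has at most three elements. In this basis we have all shears in the first row and column, and by commutators all other shears. Steps at $r$ scale the first coordinate. Shears give signed interchanges, so we can scale every coordinate. By elimination with complete pivoting, any matrix $M$ of order at most 3 is a product of a bounded number of these operators, with parameters $O(1+\|M\|)$. We apply this to the restriction of $I+u\otimes w$, which is the identity on the orthogonal complement of the span. ∎

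We now set up a memory. Choose a set of pairwise non-adjacent points, called *registers*. Their vectors $b_i$ are orthonormal. Let $\Pi$ be the projection on the orthogonal complement of their span, so that

$$e=\Pi e+\sum_i y_ib_i,\qquad y_i=\langle e,b_i\rangle .$$

The scaled residual $y_i$ is the *content* of register $i$. Each operator below changes only the quantity indicated.

| Operation | Effect | Operator |
|---|---|---|
| scale | $y_i:=\lambda y_i$ | a step with $\omega=1-\lambda$ |
| add | $y_i:=y_i+\alpha y_j$, $j\neq i$ | $I+\alpha\,b_i\otimes b_j$ |
| load | $y_i:=y_i+\langle\Pi e,\varphi\rangle$ | $I+b_i\otimes\Pi\varphi$ |
| store | $\Pi e:=\Pi e+y_i\Pi\varphi$ | $I+\Pi\varphi\otimes b_i$ |

The vector $\Pi\varphi$ is supported on the support of $\varphi$ and the adjacent registers. Lemma 1 therefore bounds the cost of each operation by the size of a connected set containing the points involved.

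Suppose that we clear the registers, load $y=Q^TA\Pi e$ for some matrix $Q$, and replace $y$ by $-My$ through scalings and additions. We then store along the columns of $Q$ and clear again. The error has been multiplied by

$$\Pi(I-QMQ^TA)\Pi. \tag{2}$$

Convergence will follow from a standard subspace correction estimate (cf. Xu [13]).

**Lemma 2.** *Let $X$ be a matrix with $\|Xy\|\le|y|$ for all $y$, and let $Z_1,\dots,Z_q$ be subspaces. Suppose that every $v$ can be written*

$$v=Xy+\sum z_i,\qquad z_i\in Z_i,\qquad |y|^2+\sum\|z_i\|^2\le\beta\|v\|^2 .$$

*Then $\Pi(I-XX^TA)\Pi$, followed by the projections on $Z_1^\perp,\dots,Z_q^\perp$, multiplies $\|e\|^2$ by at most $1-\beta^{-1}(q+3)^{-2}$.*

*Proof.* The $p=q+3$ factors have the form $I-T_l$ with $T_l$ self-adjoint and $0\le T_l\le I$. The hypothesis and the Cauchy–Schwarz inequality give $\sum T_l\ge\beta^{-1}I$. Let $e^l=(I-T_l)e^{l-1}$ and $d_l=\langle T_le^{l-1},e^{l-1}\rangle^{1/2}$. Then

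$$\|e^l-e^{l-1}\|^2\le d_l^2\le\|e^{l-1}\|^2-\|e^l\|^2 .$$

Thus $\langle T_le^0,e^0\rangle^{1/2}\le d_1+\dots+d_l$, and $\beta^{-1}\|e^0\|^2\le p^2\sum d_l^2\le p^2(\|e^0\|^2-\|e^p\|^2)$. ∎

## 4. SWEEPS IN THE NATURAL ORDERING

Let $A$ be a grid matrix with $d\ge2$, and put $s=100$. If $n+1<2s$, Theorems 1 and 2 follow from Lemma 1: the zero operator is a product of $N$ projections $I-q\otimes q$, and a single step is a special sweep.

Otherwise choose $J\ge1$ with $s\le(n+1)/2^J<2s$, and put

$$t_i=\lfloor i(n+1)/2^J\rfloor,\qquad 0\le i\le2^J .$$

Consecutive $t_i$ differ by at least $s$ and at most $2s$. Grid points all of whose coordinates are among the $t_i$ are called *nodes*. Grid lines through nodes are called *main lines*.

To each node $p$ we attach registers at the points $p+z$, where $z\in[3,s-3]^d$ has even coordinate sum. There are more than 4000 of them per node, all at distance at least 3 from the main lines. The registers with a fixed $z$ form an *array* $y(p)$.

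**Lemma 3.** *Each of the following can be carried out at all nodes simultaneously by a number of sweeps independent of $n$ and of the elements of $A$:*

*i) scaling an array, or adding $\alpha(p)y(p')$ to another array, where $p'$ is $p$ or the next node in a fixed direction;*

*ii) loading or storing an array, with vectors $\varphi_p$ supported within a bounded distance of $p$;*

*iii) adding to an array the solution $x$ of*

$$x(p)=y(p)+\alpha(p)\,x(p'), \tag{3}$$

*where $y$ is another array, $p'$ precedes $p$ in a fixed positive or negative coordinate direction, and $x=y$ at the first node of each line.*

*Under the assumptions of Theorem 1, the relaxation factors are bounded if the coefficients and the $\|\varphi_p\|$ are.*

*Proof.* Scaling takes one sweep. The other operations in (i) and (ii) are products of commuting operators $I+u_p\otimes w_p$, since $\langle u_p,w_{\tilde p}\rangle=0$ for all nodes $p,\tilde p$. By Lemma 1, each takes a bounded number of steps in a bounded neighbourhood of $p$. Divide the nodes into a bounded number of classes, so that the neighbourhoods within a class are disjoint and non-adjacent. Steps in different neighbourhoods of one class commute. One sweep can thus make the first step in all of them, another the second step, and so on.

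For (iii), take the direction to be positive. The other case follows by interchanging forward and backward sweeps. Let $S$ be the error operator of a forward sweep whose factors vanish except on the main lines of this direction, from the first node to the last. Let $p^*$ be the grid neighbour of $p$ in a fixed transverse direction, and put $c_p=\langle b_p,b_{p^*}\rangle$. Among the points relaxed by $S$, only $p$ is adjacent to $p^*$.

For $g=\sum y(p)b_{p^*}$ we have $Sg=g+\sum\delta_tb_t$. Numbering the grid points along a line consecutively, we get

$$\delta_t=-\omega_t\,(c_{t,t-1}\delta_{t-1}+r_t),$$

where $r_t=c_py(p)$ if $t$ is a node $p$, and $r_t=0$ otherwise.

Take $\omega_p=-1/c_p$ at the nodes. Between nodes take $\omega_t=-1/c_{t,t-1}$, so that $\delta_t=\delta_{t-1}$, except at the last two points before each node. Call the factors there $\omega'$ and $\omega''$. Then

$$\delta_p=y(p)+k_p\,\omega'\omega''\,\delta_{p'}$$

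with a number $k_p\ne0$. Choose $\omega'=\pm2$ and $\omega''\le0$ so that $k_p\omega'\omega''=\alpha(p)$. Then $\delta_p=x(p)$, and

$$\langle Sg,b_{p^*}\rangle=y(p)+c_px(p). \tag{4}$$

None of the factors equals 1, because $|c_{ij}|<1$ for $i\ne j$. Hence $S^{-1}$ is a backward sweep.

The sweep $S$ leaves the contents of the registers unchanged, but it also acts on the unknown vector $v=\Pi e$. We cancel this contribution by a commutator, in the manner of Ben-Or and Cleve [14]. With a cleared array $w$ we proceed as follows.

1. Apply $S$, load $w$ with $\varphi_p=-b_{p^*}$, and apply $S^{-1}$.
2. Store $y$ with $\varphi_p=b_{p^*}$. Since $\Pi b_{p^*}=b_{p^*}$, this replaces $v$ by $v+g$.
3. Apply $S$, load $w$ with $\varphi_p=b_{p^*}$, and apply $S^{-1}$.
4. Store $y$ with $\varphi_p=-b_{p^*}$.

Now $v$ is restored, and $w(p)=\langle S(v+g)-Sv,b_{p^*}\rangle$ is the number (4). Thus $x(p)=(w(p)-y(p))/c_p$ is available through (i).

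Under the assumptions of Theorem 1, the numbers $|c_{ij}|$ for neighbours stay away from 0 and 1. The number $W$ in Lemma 1 is also bounded on sets of bounded diameter. This proves the last assertion. ∎

## 5. A UNIFORMLY ELLIPTIC PROBLEM

To prove Theorem 1 we need a preconditioner of optimal order which consists of a bounded number of the operations in Lemma 3. We use an additive multilevel operator of the type introduced by Bramble, Pasciak and Xu [9]. Its grids are staggered, so that all levels can be treated at once. Constants in this section depend only on $d$ and $\gamma$.

For $1\le j\le J$, say that $t_i$ has *level* $j$ if $i$ is an odd multiple of $2^{j-1}$. Each interior $t_i$ has exactly one level. The points of level $j$, together with 0 and $n+1$, form a mesh whose widths lie between $H_j/2$ and $2H_j$, where $H_j=s2^j$.

Let $\mathcal V_j$ be the space of continuous piecewise multilinear functions on the corresponding product mesh which vanish on the boundary of $[0,n+1]^d$. We identify grid vectors with their multilinear interpolants. Each $\mathcal V_j$ is then a space of grid vectors. These spaces are not nested, so we include the proof of the estimates needed.

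Let $[v]_\sigma=\|(-\nabla^2)^{\sigma/2}v\|_{L^2}$, with the Dirichlet Laplacian of the cube. On grid vectors, $[v]_0$ is equivalent to $|v|$ and $[v]_1$ to $\|v\|$. We use the standard inverse and approximation inequalities for quasi-uniform meshes (see Oswald [15]). For $0\le\sigma<3/2$, with $I_j$ the $L^2$ projection on $\mathcal V_j$, they read

$$[v_j]_\sigma\le C_\sigma H_j^{-\sigma}[v_j]_0\quad(v_j\in\mathcal V_j),\qquad [v-I_jv]_\sigma\le C_\sigma H_j^{2-\sigma}[v]_2 . \tag{5}$$

Suppose that $[g_j]_\sigma\le H_j^{1-\sigma}\alpha_j$ for $\sigma=\frac34$ and $\sigma=\frac54$. For $j\le k$ we then have

$$|(\nabla g_j,\nabla g_k)|\le[g_j]_{3/4}[g_k]_{5/4}\le2^{(j-k)/4}\alpha_j\alpha_k,$$

and hence

$$\Big[\sum g_j\Big]_1^2\le C\sum\alpha_j^2 . \tag{6}$$

In particular, by (5),

$$\Big[\sum v_j\Big]_1^2\le C\sum H_j^{-2}[v_j]_0^2,\qquad v_j\in\mathcal V_j . \tag{7}$$

For the opposite estimate, define a norm on $H_0^1$ by

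$$\mathcal N(v)^2=\inf\Big\{[w]_0^2+\sum H_j^{-2}[v_j]_0^2:\ v=w+\sum v_j,\ v_j\in\mathcal V_j\Big\}.$$

The number $\Gamma=\sup\mathcal N(v)/[v]_1$ is finite, since $\mathcal N(v)\le[v]_0$.

Fix $0<\theta\le1$ and expand $v$ in eigenfunctions. Call the square root of an eigenvalue a frequency. Let $v^j$ be the part of $v$ with frequencies in $(\theta/(2H_j),\theta/H_j]$, and $w$ the part with frequencies above $\theta/H_1$. All frequencies exceed $1/H_J$, so

$$v=w+\sum I_jv^j+g,\qquad g=\sum(v^j-I_jv^j).$$

The first two terms together have $\mathcal N$-norm at most $C\theta^{-1}[v]_1$. By (5),

$$[v^j-I_jv^j]_\sigma\le C\theta H_j^{1-\sigma}[v^j]_1,$$

so (6) gives $[g]_1\le C\theta[v]_1$. Choose $\theta$ so that the last constant is at most $\frac12$. Then $\Gamma\le C\theta^{-1}+\Gamma/2$, and therefore

$$\mathcal N(v)\le C[v]_1. \tag{8}$$

If $v$ is a grid vector, so is the remainder $w$ in the definition of $\mathcal N(v)$.

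Let $Q$ be multilinear interpolation from the nodes to the grid. Let $P_j$ be one-dimensional linear interpolation from the points of level $j$ to all interior $t_i$. Bold letters denote $d$-fold tensor powers. Put

$$X(y_1,\dots,y_J)=\tau\sum_jH_j^{1-d/2}Q\mathbf P_jy_j .$$

The number $[Q\mathbf P_jy_j]_0^2$ is equivalent to $H_j^d|y_j|^2$. By (7), a small constant $\tau>0$ thus gives $\|Xy\|\le|y|$. By (8), Lemma 2 applies with a constant $\beta$, if $Z_1,Z_2$ are spanned by the $b_i$ at the points with even and odd coordinate sums. The projections on $Z_1^\perp$ and $Z_2^\perp$ take one sweep each.

It remains to carry out (2) with

$$M=\tau^2\sum_jH_j^{2-d}\mathbf P_j\mathbf P_j^T .$$

Let $\Lambda$ and $\Lambda_j$ be the tridiagonal stiffness matrices of $\int(v')^2$ on the mesh of all $t_i$ and on the mesh of level $j$. Let $E_j$ be extension by zero from the second mesh to the first. Both stiffness matrices return minus the jumps of slope of a piecewise linear function. Hence $\Lambda P_j=E_j\Lambda_j$, and

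$$M=\tau^2\,\boldsymbol\Lambda^{-1}\Big(\sum_jH_j^{2-d}\,\mathbf E_j\boldsymbol\Lambda_j^2\mathbf E_j^T\Big)\boldsymbol\Lambda^{-1}. \tag{9}$$

In the triangular factorization of $\Lambda$, the pivots lie between $1/(2s)$ and $2/s$, and the multipliers have modulus at most 1. Thus $\boldsymbol\Lambda^{-1}$ takes one scaling and two recurrences (3) in each direction.

For the middle factor, first multiply by $H_j^{2-d}$ at the nodes all of whose coordinates have level $j$, and by zero at the nodes with mixed levels. We must then apply $\Lambda_j$ twice in each direction, along the main lines whose other coordinates all have level $j$. *Since $d\ge2$, each line serves at most one level.*

On such a line, take $\alpha=0$ at the nodes of level $j$ and $\alpha=1$ at the others, where the data are zero. The recurrence (3), followed by a shift through one node, delivers each value to the next node of level $j$. The reverse direction is treated likewise. A linear combination of the three values then gives the product by $\Lambda_j$, for all $j$ simultaneously.

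Thus (9) takes a bounded number of the operations in Lemma 3, with bounded coefficients and a few arrays. Repeating the cycle of Lemma 2 a bounded number of times proves Theorem 1.

## 6. FINITE TERMINATION FOR FIVE-POINT MATRICES

Let $d=2$ and let $A$ be any grid matrix. We show that each level of nested dissection [10] costs a bounded number of sweeps.

Let $\Gamma_j$ be the set of grid points having a coordinate $t_i$ with $2^j\mid i$. Then $\Gamma_0$ is the union of the main lines and $\Gamma_J$ is empty. Let $\Sigma_j$ be the Schur complement of $A$ on $\Gamma_j$.

The cells between the main lines are connected, of bounded size, and pairwise non-adjacent. Let $\Pi_0$ be the projection on the orthogonal complement of all vectors supported in the cells. By Lemma 1, applied to an orthonormal basis in each cell, $\Pi_0$ takes a bounded number of sweeps. After it the residual $r=Ae$ vanishes off $\Gamma_0$. In particular the registers are clear, and

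$$e|_{\Gamma_0}=\Sigma_0^{-1}\,r|_{\Gamma_0}.$$

We now apply (2), with $Q$ the extension by zero from $\Gamma_0$ and $M=\Sigma_0^{-1}$. The new error vanishes on $\Gamma_0$, because $\Pi$ alters components only at registers. A second application of $\Pi_0$ makes the error zero.

Assign each point of $\Gamma_0$ to a nearest node on its main line. A node receives at most $8s+1$ points. There are therefore enough arrays for two vectors on $\Gamma_0$ and for working space, and loading and storing fall under Lemma 3(ii). Only the product by $\Sigma_0^{-1}$ remains.

Partition $\Gamma_j$ into $\Gamma_j\setminus\Gamma_{j+1}$ and $\Gamma_{j+1}$, and let $[F_j\ \ G_j]$ be the first block row of $\Sigma_j$. Then

$$\Sigma_j^{-1}=\begin{bmatrix}I&-F_j^{-1}G_j\\0&I\end{bmatrix}\begin{bmatrix}F_j^{-1}&0\\0&\Sigma_{j+1}^{-1}\end{bmatrix}\begin{bmatrix}I&0\\-G_j^TF_j^{-1}&I\end{bmatrix}.$$

The lines of $\Gamma_{j+1}$ cut the square into closed rectangles $R$. A point of $\Gamma_j$ in the interior of $R$ is coupled by $\Sigma_j$ only to points of $R$. Consequently $\Sigma_0^{-1}$ is a product of $3J$ matrices of the form

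$$I+\sum_RM_R, \tag{10}$$

where, for some $j$, the non-zero rows and columns of $M_R$ belong to $\Gamma_j\cap R$.

To multiply a vector $y$ by (10), we accumulate $\sum M_Ry$ in the second vector and then add it to $y$. The rectangles fall into four classes of pairwise disjoint ones, and we treat the rectangles of a class simultaneously. The data of $\Gamma_j\cap R$ are held on at most three rows and three columns of nodes of $R$. Hence $M_R$ splits into a bounded number of blocks. Each block maps one array on one row or column to one array on a row or column.

Consider a block $[m_{kl}]$ which maps values $y_l$ on a column to values indexed by $k$ on a row. Recurrences (3) in the two opposite directions, with $\alpha=1$ between nodes of the same rectangle and $\alpha=0$ elsewhere, give partial sums $x^+$ and $x^-$. The array $x^++x^--y$ then holds at each node the sum over its row, or its column, within $R$. We proceed as follows.

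1. Copy the column into an array which is otherwise zero, and form the row sums. Each node in row $l$ now holds $y_l$.
2. Multiply by $m_{kl}$ at the node in column $k$ and row $l$.
3. Form the column sums. Each node in column $k$ now holds $\sum_lm_{kl}y_l$, which we add to the result on the required row.

A block from a row to a column is treated in the same way. For two parallel lines, we first copy the data to a perpendicular line by the procedure just given. The numbers of rows and columns of nodes in $R$ differ by at most a factor 2, so two batches suffice.

Each matrix (10) thus costs a bounded number of sweeps, regardless of its elements. The total is $O(J)=O(\log n)$, and Theorem 2 is proved.

## 7. ON DIAGONALLY DOMINANT MATRICES

In a general graph, Lemma 1 allows an addition between two registers at a cost proportional to their distance. We therefore need an approximate factorization whose fill-in is short as well as sparse. We must also reduce the number of unknowns until they fit into the registers.

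The *Laplacian* of a graph with positive edge weights $w_{xy}$ is the matrix of the form $\sum w_{xy}(v_x-v_y)^2$. A *grounded Laplacian* results from fixing $v_0=0$ at a distinguished vertex 0. Distances count edges, ignore weights, and do not use the vertex 0.

We use the following consequence of the approximate partial Cholesky factorization of Durfee, Kyng, Peebles, Rao and Sachdeva [16], which builds on Kyng and Sachdeva [17].

> Let $\mathcal L$ be a Laplacian with $n'\ge2$ vertices and $m'$ edges. Let $Y$ be a set of vertices, and $0<\varepsilon\le\frac12$. There are an ordering of $Y$, vectors $l_x$ ($x\in Y$) vanishing at the vertices which precede $x$, and a Laplacian $\mathcal S$ on the vertices outside $Y$, such that
> $$\exp(-\varepsilon)\mathcal L\le\sum_{x\in Y}l_xl_x^T+\mathcal S\le\exp(\varepsilon)\mathcal L. \tag{11}$$
> With $\xi=C\varepsilon^{-2}(\log n')^C$, the $l_x$ have at most $\xi(m'+n')$ non-zero elements in all, and $\mathcal S$ has at most $\xi n'$ edges.

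Sparse approximate Schur complements have been combined with nested dissection for graphs with small separators [18]. Solvers which communicate only along the edges of the graph are given in [19]. For the next lemma we replace separators by the ball-growing decomposition of Awerbuch [20], which exists in every graph.

**Lemma 4.** *Let $B$ be a positive definite grounded Laplacian with at most $m$ vertices and $m$ edges, $m\ge2$. There is a matrix $F$, triangular after a symmetric permutation, with $B\le FF^T\le3B$ and*

$$\sum_{F_{xy}\ne0}\big(1+\operatorname{dist}(x,y)\big)\le Cm(\log m)^C .$$

*Proof.* Treating components separately, we may suppose that the graph without the vertex 0 is connected and has at least two vertices.

In any induced subgraph, grow a ball until the number of edges leaving it is at most $\zeta$ times the number inside, where $0<\zeta\le1$. Every failure multiplies the number inside by at least $1+\zeta$, so the radius is $O(\zeta^{-1}\log m)$. Remove the ball and repeat. For any $D\ge1$ this gives a partition into sets of diameter at most $D$, with at most a fraction $C(\log m)/D$ of the edges between different sets. If that fraction exceeds 1, we use single vertices.

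Put $J=\lceil\log m\rceil$ and let the whole graph be the only cluster of level $J$. Obtain the clusters of level $j$ by partitioning those of level $j+1$ with $D=2^j$. At level 0 take single vertices. Summing a geometric series, we see that the number $m_j$ of edges between different clusters of level $j$ satisfies

$$m_j\le C\,2^{-j}m\log m . \tag{12}$$

For a cluster $H$, let $\partial H$ consist of its vertices adjacent to other clusters of the same level. We construct a Laplacian $\mathcal S_H$ on $\partial H\cup\{0\}$. At level 0 it consists of the edge to 0, if any.

For a cluster $H$ of level $j\ge1$, add the $\mathcal S_{H'}$ of its subclusters $H'$ and the edges between these subclusters. Apply (11) to this sum, with $\varepsilon=1/(2J)$, eliminating all its vertices outside $\partial H\cup\{0\}$. Call the remainder $\mathcal S_H$.

After each level, consider the sum of the terms $l_xl_x^T$ found so far, the current $\mathcal S_H$, and the edges between current clusters. It starts as the given Laplacian and changes by at most a factor $\exp(\pm\varepsilon)$ per level. At the end only the $l_x$ remain. Delete their components at 0, multiply them by $\exp(1/4)$, and take them as the columns of $F$. Then $F$ is triangular in the order of elimination, and $B\le FF^T\le\exp(1)B\le 3B$.

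Take $\xi=C\varepsilon^{-2}(\log m)^C$. The Laplacians treated at level $j$ have $O(m_{j-1})$ vertices in all. By (12) and the bound on the remainders in (11), they have $O(\xi2^{-j}m\log m)$ edges. They thus contribute $O(\xi^22^{-j}m\log m)$ non-zero elements to $F$. Each of these joins two vertices of one cluster, at distance at most $2^j$. Summation over $j$ completes the proof. ∎

We turn to Theorem 3. Scale $A$ and $K$ so that $\lambda_{\max}(A)=1$. Add $\lambda_{\min}(A)I$ to $K$, which at most doubles $\chi$.

Positive off-diagonal elements are removed by the usual doubling. Write $K=K_0+K_-+K_+$ for the diagonal, negative and positive parts, and put

$$\hat K=\begin{bmatrix}K_0+K_-&-K_+\\-K_+&K_0+K_-\end{bmatrix},\qquad \Theta v=\frac1{\sqrt2}\begin{bmatrix}v\\-v\end{bmatrix}.$$

Then $\hat K$ is a grounded Laplacian, and $\hat K\ge\lambda_{\min}(A)I$. Each vertex other than 0 lies over a point of the graph of $A$ and meets at most $\Delta$ edges. Let $\mathcal E(z)=(\hat Kz,z)$. From $\hat K\Theta=\Theta K$ and $\Theta^T\Theta=I$ we get

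$$\|\Theta^Tz\|^2\le\mathcal E(z),\qquad \mathcal E(\Theta v)\le2\chi\|v\|^2 . \tag{13}$$

We reduce the number of unknowns by aggregation along heavy edges (cf. Koutis and Miller [21]). Put $k=2\Delta$, and let $T$ be a maximum weight spanning tree of the graph of $\hat K$, rooted at 0.

Repeatedly choose a vertex other than 0 whose remaining subtree has at least $k$ vertices, while those of its children have fewer. *Mark* this vertex and cut off its subtree. When this is no longer possible, each marked vertex owns at least $k$ vertices within distance $k-1$, and these sets are disjoint. Removing 0 and the marked vertices from $T$ leaves components with fewer than $k$ vertices.

As registers take a maximal set of pairwise non-adjacent points of the graph of $A$. Associate each vertex of the doubled graph with a register equal or adjacent to the point under it. A register is associated with at most $2\Delta=k$ vertices. The sets owned by any $t$ marked vertices therefore lead to at least $t$ registers. By Hall's theorem, each marked vertex can be given its own register, at distance at most $k$.

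Now merge 0 and all marked vertices into one vertex. The merged graph has a maximum weight spanning tree $T'\subset T$, as one sees by running the greedy algorithm with the same order of the edges. Call the components of $T'$ without the merged vertex *branches*. A branch has fewer than $k$ vertices, and hangs by one edge from 0 or from a marked vertex, its *root*.

Let $P$ extend a vector on the marked vertices by giving each branch the value at its root. Given $\hat v$, let $y$ be its restriction to the marked vertices, and write

$$\hat v=Py+\sum_az_a,$$

with $z_a$ supported on the branch $a$.

Along an edge inside $a$, the vectors $z_a$ and $\hat v$ have the same difference. Consider an edge of weight $w$ which leaves $a$ at a vertex $x$. By the maximality of $T'$, every edge on the path from $x$ to its root has weight at least $w$. Hence $w\,z_a(x)^2$ is at most $k$ times the energy of $\hat v$ on this path. At most $\Delta k$ edges leave a branch, and an edge meets at most two branches. It follows that

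$$\sum_a\mathcal E(z_a)\le(1+\Delta k^2)\,\mathcal E(\hat v),\qquad \mathcal E(Py)\le C\Delta^3\mathcal E(\hat v). \tag{14}$$

The matrix $B=P^T\hat KP$ is the grounded Laplacian obtained by contracting each branch to its root. It has $O(\Delta N)$ vertices and edges. Let $F$ be given by Lemma 4, and put

$$Q=\Theta^TP,\qquad X=QF^{-T}.$$

If no vertex is marked, these matrices are omitted. By (13) and $B\le FF^T$, we have $\|Xy\|\le|y|$.

Let $S_a$ be the connected set of points under the branch $a$. Each point belongs to at most two such sets. They can therefore be divided into $q=O(\Delta^2)$ classes, the sets within a class being disjoint and non-adjacent. Let $Z_i$ be the sum of the mutually orthogonal spaces $V_{S_a}$ in class $i$. Taking $\hat v=\Theta v$ above, we obtain

$$v=X(F^Ty)+\sum_a\Theta^Tz_a .$$

By (13), (14) and $FF^T\le3B$, the hypothesis of Lemma 2 holds with $\beta=C\chi\Delta^3$. Thus $O(\chi\Delta^7)$ cycles halve the error.

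We count the steps in one cycle by Lemma 1. The projections on the $Z_i^\perp$, and the loads and stores in (2), involve $O(N)$ rank-one modifications of the identity on connected sets of size $O(\Delta^C)$. The product by $M=(FF^T)^{-1}$ is formed by forward and backward substitution. This needs just one register per marked vertex, and two scalings or additions per non-zero element of $F$.

Neighbours in the graph of $B$ have registers at distance at most $4k$ in the graph of $A$. The element $F_{xy}$ therefore costs $O(\Delta(1+\operatorname{dist}(x,y)))$ steps. By Lemma 4, a cycle takes at most $CN(\Delta\log N)^C$ steps. This proves the first assertion of Theorem 3.

For the second assertion, the eigenvalues of $B$ lie between $1/W$ and $C\chi N$. The elements of $F$ and the reciprocals of its diagonal elements are thus bounded by $(\chi NW)^C$. The eigenvalues of $[c_{ij}]$ are at least $1/\kappa(A)$, so Lemma 1 gives $|\omega|\le(\chi NW)^C$ throughout.

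For consecutive steps at one point, the numbers $1-\omega$ multiply. Any of our steps can therefore be replaced by $O(\eta^{-1}\log(\chi NW))$ steps with factor $2+\eta$, followed by one step with a factor in $[0,2]$. This completes the proof of Theorem 3.
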